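# Row Scaling in Structured Factor Models: A Phase Transition at √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the factor model $X=AZ+E$ with two pure variables per factor, it is customary to assume that the rows of $A$ lie in the unit $\ell_1$ ball. We ask how far this ball can be enlarged. With rows in the unit $\ell_r$ ball, $A$ is identifiable up to a signed permutation if and only if $r<2$. High-dimensional estimation breaks down earlier, at $r=\sqrt2$. Suppose that $X\in\mathbb R^p$ is Gaussian and that the eigenvalues of $\mathrm{Cov}(Z)$ lie in a fixed, sufficiently wide interval. The sample size needed to recover the number of factors and to estimate $A$ is then of order $\log p$ for $r<\sqrt2$, is $\exp\{\Theta(\sqrt{\log p})\}$ for $r=\sqrt2$, and is $p^{\Theta(1)}$ for $\sqrt2<r<2$. Below $\sqrt2$ we determine the minimax rate for $A$, which is the same as if $Z$ were observed, and obtain guarantees for overlapping clustering. Above $\sqrt2$, polynomially many observations are needed even if the number of factors is known and the factors are almost uncorrelated.

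## 1. Introduction

We observe $n$ independent copies of a centered vector $X\in\mathbb R^p$ that follows the factor model
$$X=AZ+E. \tag{1.1}$$
The latent vector $Z\in\mathbb R^K$ has covariance $C$. The noise $E$ is uncorrelated with $Z$ and has diagonal covariance $\Gamma$. The number of factors $K$ is unknown and may exceed $n$. The sets $G_a=\{j:A_{ja}\neq0\}$ form overlapping clusters of variables.

Bing, Bunea, Ning and Wegkamp (2020), henceforth BBNW, studied (1.1) under the following conditions, with $r=1$.

- **(i$_r$)** $\|A_{j\cdot}\|_r\le 1$ for every $j$.
- **(ii)** For every $a$, at least two rows of $A$ belong to $\{e_a,-e_a\}$. The corresponding variables are called *pure*, and their positions are unknown.
- **(iii)** $C$ is positive definite and $\Delta(C):=\min_{a\ne b}(C_{aa}\wedge C_{bb}-|C_{ab}|)>0$.

When $\Delta(C)$ and the variances are of constant order, their LOVE algorithm recovers $K$ from $O(\log p)$ observations, however large $K$ is.

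Condition (i$_1$) was introduced to fix the scale. But (ii) already does that, and (i$_1$) is a real restriction. A variable that loads equally on $k$ uncorrelated standardized factors can have common variance at most $1/k$, and even the loadings $(0.6,0.6)$ are excluded. Under (i$_r$) the bound becomes $k^{1-2/r}$, and $(0.6,0.6)$ is allowed once $r\ge1.36$.

We therefore ask: *for which $r$ is $A$ identifiable, and for which $r$ do $O(\log p)$ observations still suffice?* The two questions have different answers.

### 1.1. Our contributions

**1. Identifiability.** The matrix $A$ is identifiable exactly when $r<2$ (Theorem 1). Of condition (iii), only positive definiteness is needed.

**2. Optimal estimation for $r<\sqrt2$.** We recover $K$ as soon as $n\gtrsim\log p$. We estimate all rows of $A$ with Euclidean error $(\log p/n)^{1/2-r/4}$, which is minimax optimal for $p\ge n$ (Theorems 2 and 3).

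**3. Impossibility for $r\ge\sqrt2$.** Neither $K$ nor $A$ can be estimated from polylogarithmically many observations, even if (iii) holds with a constant margin (Theorem 5). Theorem 4 gives upper bounds of the same form as these lower bounds.

The table summarizes the results; the precise statement is Corollary 6.

| Row norm | $A$ identifiable | Sample size for $K$ and $A$ |
|---|---|---|
| $1\le r<\sqrt2$ | yes | $\Theta(\log p)$ |
| $r=\sqrt2$ | yes | $\exp\{\Theta(\sqrt{\log p})\}$ |
| $\sqrt2<r<2$ | yes | $p^{\Theta(1)}$ |
| $r\ge2$ | no | $\infty$ |

These results are information-theoretic: our estimator is not claimed to run in polynomial time. Section 4.4 discusses related work, and all proofs are in the Appendix.

### 1.2. Notation

We write $[p]=\{1,\dots,p\}$ and treat the row $A_{j\cdot}$ as a vector. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Set
$$r^*=\frac r{r-1},\qquad \lambda=\frac{2-r}{r(r-1)}=\frac{r^*-2}{r}.$$
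For $1<r<2$, we have $\lambda>1$ if and only if $r<\sqrt2$.

Fix $M>1$. Let $\mathcal P_r$ be the set of $\theta=(A,C,\Gamma)$, with any $K\ge1$, that satisfy (i$_r$), (ii) and
$$M^{-1}I\preceq C\preceq MI,\qquad 0\preceq\Gamma\preceq MI .$$
We do not impose $\Delta(C)>0$. Write $\Sigma=\Sigma_\theta=ACA^\top+\Gamma$. Primes and tildes mark quantities belonging to $\theta'$ and $\tilde\theta$.

As in BBNW, the loss is
$$L_q(\hat A,A)=\min_P\max_{j}\|(\hat AP-A)_{j\cdot}\|_q ,$$
with the minimum over signed permutation matrices. It is infinite if $\hat K\ne K$. Unless stated otherwise, constants, including those in $\lesssim$, depend only on $r$ and $M$.

## 2. Identifiability

**Theorem 1.** *Assume (1.1), (i$_r$), (ii), and that $C$ is positive definite.*

*(a) If $1\le r<2$, then $\Sigma$ determines $K$, and determines $A$ up to a signed permutation.*

*(b) If $r\ge2$ and $p\ge8$, then neither $A$ nor the clusters are identifiable, even if $C=I$.*

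**Remark 1.** LOVE rests on the fact that a pure variable has its largest absolute covariance with another pure variable. This fails for every $r>1$. If two standardized factors have correlation $\rho\in(0,1)$, some $\beta$ with $\|\beta\|_r=1$ has $\beta_1+\rho\beta_2=(1+\rho^{r^*})^{1/r^*}>1$. A different estimator is therefore needed.

## 3. Estimation

We construct nested confidence sets $\mathcal C_0\supseteq\dots\supseteq\mathcal C_T$ and return any element of the last one. For a large constant $c_0$, put
$$\delta=c_0\sqrt{\log p/n},\qquad s=\lceil\delta^{-r}\rceil,\qquad \eta=\delta^{1-r/2}.$$

For $1<r<\sqrt2$, let $T$ be the least integer with $\lambda^T\ge(1-r/2)^{-2}$. Let $T=1$ for $r=1$, and $T=0$ for $r\ge\sqrt2$. Split the data into $T+1$ parts of size $\lfloor n/(T+1)\rfloor$, with sample covariances $\hat\Sigma^{(0)},\dots,\hat\Sigma^{(T)}$.

### 3.1. The initial confidence set

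Define
$$\mathcal C_0=\Big\{\theta\in\mathcal P_r:\ |v^\top(\hat\Sigma^{(0)}-\Sigma_\theta)v|\le\delta\sqrt{\|v\|_0}\;v^\top\Sigma_\theta v\ \text{ whenever }\|v\|_0\le2s\Big\}.$$
This set suffices for all the sample sizes in the table. The further rounds serve to reach the optimal rate.

### 3.2. Refinement of the pure variables

For $\theta\in\mathcal P_r$, let $i_a$ be the first pure variable of factor $a$. Let $F\in\mathbb R^{p\times K}$ have columns $A_{i_aa}e_{i_a}$, so that $F^\top A=I_K$.

We also need a sparse substitute $\omega^a$ for $C^{-1}e_a$. Start from $\omega=0$. While some coordinate of $C\omega-e_a$ exceeds $M/\sqrt s$ in absolute value, minimize $f(\omega)=\omega^\top C\omega/2-e_a^\top\omega$ in that coordinate. Each step lowers $f$ by more than $M/(2s)$, and $-M/2\le f\le0$ throughout. Hence the output satisfies
$$\|\omega^a\|_0\le s,\qquad\|\omega^a\|_2\le2M,\qquad\|C\omega^a-e_a\|_\infty\le M/\sqrt s. \tag{3.1}$$

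For $\ell=1,\dots,T$, choose $\tilde\theta\in\mathcal C_{\ell-1}$ using only the earlier subsamples. Put $u_a=\tilde F\tilde\omega^a$ and
$$\mathcal C_\ell=\big\{\theta\in\mathcal C_{\ell-1}:\ \|(\hat\Sigma^{(\ell)}-\Sigma_\theta)u_a\|_\infty\le\delta\ \text{ for all }a\big\}.$$
The estimator $\hat\theta$ is any element of $\mathcal C_T$. It is arbitrary if one of the sets is empty.

## 4. Statistical guarantees

From now on $X\sim N(0,\Sigma_\theta)$ with $\theta\in\mathcal P_r$.

### 4.1. Guarantees for $r<\sqrt2$

**Theorem 2.** *Let $1\le r<\sqrt2$. There are constants $c_1,c_2$ such that, if $n\ge c_1\log p$, then with probability at least $1-1/p$,*
$$\hat K=K,\qquad L_q(\hat A,A)\le c_2\Big(\frac{\log p}n\Big)^{(1-r/q)/2}\quad\text{for all }r<q\le2 .$$

**Remark 2.** Let $\mu$ be the bound for $q=2$, and set $\hat G_a=\{j:|\hat A_{ja}|>\mu\}$. On the same event, after relabeling,
$$\{j:|A_{ja}|>2\mu\}\subseteq\hat G_a\subseteq G_a\quad\text{for all }a .$$
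The estimated clusters thus have no false positives and miss only weak memberships.

**Theorem 3.** *Let $1\le r<q\le2$, let $p$ exceed a constant, and let $n\le p$. For some constant $c>0$,*
$$\inf_{\hat A}\sup_{\theta\in\mathcal P_r}\mathbb P_\theta\Big\{L_q(\hat A,A)\ge c\Big(1\wedge\frac{\log p}n\Big)^{(1-r/q)/2}\Big\}\ge\frac12 .$$
*This holds even if $Z$ is observed.*

### 4.2. Guarantees for $\sqrt2\le r<2$

**Theorem 4.** *Let $\sqrt2\le r<2$ and $\varepsilon>0$. There is $c_1=c_1(r,M,\varepsilon)$ such that $\hat K=K$ and $L_2(\hat A,A)\le\varepsilon$ with probability at least $1-1/p$, provided*
$$n\ge\exp(c_1\sqrt{\log p})\ \text{ if }r=\sqrt2,\qquad n\ge p^{c_1}\ \text{ if }r>\sqrt2 .$$

### 4.3. Impossibility for $r\ge\sqrt2$

**Theorem 5.** *Let $\sqrt2\le r<2$. There are $M_0=M_0(r)$ and constants $c_1,c_2>0$ with the following property. Suppose that $n\ge2$ and*
$$\log p\ge c_1\log^2n\ \text{ if }r=\sqrt2,\qquad \log p\ge c_1\log n\ \text{ if }r>\sqrt2 .$$

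*(a) If $M\ge M_0$, then $\inf_{\hat K}\sup_{\theta\in\mathcal P_r}\mathbb P_\theta(\hat K\neq K)\ge0.4$.*

*(b) If $M\ge M_0$, or if $r>\sqrt2$ and $M>1$ is arbitrary, then*
$$\inf_{\hat A}\sup_{\theta\in\mathcal P_r}\mathbb P_\theta\{L_\infty(\hat A,A)\ge c_2\}\ge0.4,$$
*even if $K$ is known.*

*Both statements remain true under the additional restriction $\Delta(C)\ge1/M$.*

The proof of (b) also applies to the clusters. No test can reliably decide whether a given variable is pure or has loadings of constant size on two factors.

Let $n_r(p)$ be the least $n$ for which some estimator achieves $L_2(\hat A,A)\le\varepsilon$ with probability at least $3/4$, uniformly over $\mathcal P_r$. Theorems 1–5 give the following.

**Corollary 6.** *Fix $r\ge1$, a sufficiently large $M$ and a sufficiently small $\varepsilon$. As $p\to\infty$, $n_r(p)$ is as in the table of Section 1.1.*

### 4.4. Discussion and related work

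The following heuristic explains the value $\sqrt2$. Two competing models give two systems of factors, each lying in the $\ell_r$ ball of the other. The two change-of-basis matrices are approximately inverse to each other.

Suppose a row of one matrix has leading entry $1-t$. Its other entries then have $\ell_r$ norm at most of order $t^{1/r}$. The deficit $t$ must be recovered by pairing them with, say, $N$ entries of size $\rho$ in a column of the other matrix. Hölder's inequality requires $N\rho^{r^*}\gtrsim t$, and the eigenvalue bounds require $N\rho^2\lesssim1$. These $N$ rows therefore have deficits of their own, of order at least $\rho^r\gtrsim t^{1/\lambda}$.

If $\lambda>1$, small deficits grow when passed on. If $\lambda<1$, they can be passed down a tree until they are too small to detect. Passing a deficit to infinity is a familiar device on non-amenable graphs (Block and Weinberger, 1992).

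The extensions of LOVE to regression (Bing, Bunea and Wegkamp, 2022), to extremes (Boulin and Bücher, 2026) and to functional data (Mishra, Tan and Hsing, 2026) all keep the $\ell_1$ scaling. The closest relaxation is that of Bing, Bunea and Wegkamp (2023). They allow unequal pure loadings, identify $K$ from replicate rows without any scaling, and then use a scaling assumption to discard the non-pure replicates. Such replicates, which BBNW also allow, are the source of the difficulty in Theorem 5. We know of no earlier study of (i$_r$) in this model.

Several of our tools come from elsewhere.

- Theorem 1(a) expresses the geometric fact behind minimum-volume ellipsoid methods for separable matrix factorization (Mizutani, 2014; Gillis and Vavasis, 2015).
- Detecting replicates through differences of rows of $\Sigma$ goes back to Bunea et al. (2020).
- The vectors $\omega^a$ play the role of the debiasing directions of Javanmard and Montanari (2014).
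- The rate in Theorem 2 is the $\ell_r$-ball rate of Donoho and Johnstone (1994), and Theorem 3 adapts the lower bound construction of BBNW.
- Lemma 15 uses the standard second moment method (Ingster and Suslina, 2003).

The main new ingredients are the dimension-free rigidity in Lemma 8 and the construction in Lemma 14, which shows that its threshold is sharp.

Our procedure uses $r$ and $M$. We do not know whether Theorem 2 can be attained in polynomial time. We also leave open the exact power of $p$ for $r>\sqrt2$, and the case $r=\sqrt2$ with $M$ close to one.

## Appendix A. Proofs

For $1\le r<2$ we use three elementary inequalities:
$$\|z\|_{r^*}\le\|z\|_\infty^{2/r-1}\|z\|_2^{2-2/r}, \tag{A.1}$$
$$\|\beta-e_a\|_r^r\le4(1-\beta_a)\quad\text{if }\|\beta\|_r\le1, \tag{A.2}$$
$$\|h-h_S\|_2\le s^{1/2-1/r}\|h\|_r\le\eta\|h\|_r. \tag{A.3}$$
In (A.3), $h_S$ keeps the $s$ coordinates of $h$ that are largest in absolute value.

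### A.1. Proofs of the results from Section 2

**Lemma 7.** *Let $r<2$ and $\theta,\theta'\in\mathcal P_r$ with $\|\Sigma-\Sigma'\|_\infty\le\epsilon<1/M$. If $i$ is pure for $\theta'$, then*
$$|\Gamma_{ii}-\Gamma'_{ii}|\lesssim\epsilon+\epsilon^{2/r-1}\min_{a,\pm}\|A_{i\cdot}\pm e_a\|_r .$$

*Proof.* Choose $j\ne i$ and a sign $\varsigma$ with $A'_{j\cdot}=\varsigma A'_{i\cdot}$. Put $z=C(A_{i\cdot}-\varsigma A_{j\cdot})$. For $k\notin\{i,j\}$ we have $\Sigma'_{ik}=\varsigma\Sigma'_{jk}$, so $|\langle A_{k\cdot},z\rangle|\le2\epsilon$.

If every factor of $\theta$ has a pure variable outside $\{i,j\}$, this gives $\|z\|_\infty\le2\epsilon$. Otherwise $i$ and $j$ are pure for the same factor of $\theta$. Then $\varsigma\Sigma_{ij}\ge1/M-\epsilon>0$ forces $z=0$.

Since $\|z\|_2\le2M$, (A.1) gives $\|z\|_{r^*}\lesssim\epsilon^{2/r-1}$. Finally, $\Gamma'_{ii}=\Sigma'_{ii}-\varsigma\Sigma'_{ij}$ is within $2\epsilon$ of $\Sigma_{ii}-\varsigma\Sigma_{ij}=\Gamma_{ii}+\langle A_{i\cdot},z\rangle$. The claim follows from $|\langle A_{i\cdot},z\rangle|\le|z_a|+\|A_{i\cdot}\pm e_a\|_r\|z\|_{r^*}$. ∎

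For any pair $\theta,\theta'$, define
$$Q=F'^\top A\in\mathbb R^{K'\times K},\qquad R=F^\top A'\in\mathbb R^{K\times K'} .$$
The rows of both matrices lie in the unit $\ell_r$ ball.

**Proof of Theorem 1.** (a) Let $\Sigma=\Sigma'$, and take $M$ so large that both parameters lie in $\mathcal P_r$. By Lemma 7 with $\epsilon=0$, $\Gamma$ and $\Gamma'$ agree on the pure variables of either model. Multiplying $\Sigma=\Sigma'$ by $F^\top$ and by $F'^\top$ gives
$$CA^\top=RC'A'^\top,\qquad C'A'^\top=QCA^\top .$$
Hence $RQ=I_K$ and $QR=I_{K'}$, so $K=K'$. Moreover,
$$K=\operatorname{tr}(RQ)\le\tfrac12(\|R\|_F^2+\|Q\|_F^2)\le K .$$
Every row of $Q$ therefore has $\ell_2$ norm one and $\ell_r$ norm at most one. As $r<2$, it is a signed basis vector, so the invertible matrix $Q$ is a signed permutation. Multiplying the second identity by $F'$ on the right gives $C'=QCQ^\top$, and then $A'=AQ^\top$.

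(b) Let $C=I_2$ and $\Gamma=I_p$. Let $A$ contain each of $e_1$, $e_2$, $(e_1+e_2)/\sqrt2$ and $(e_1-e_2)/\sqrt2$ twice, with all other rows zero. For $H=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, the matrix $AH$ satisfies (i$_r$) and (ii) and gives the same $\Sigma$. The pure variables of $A$ lie in both clusters of $AH$. ∎

### A.2. A rigidity lemma

**Lemma 8.** *Let $1<r<2$ and $\kappa>0$. Suppose that $W\in\mathbb R^{N\times N}$ satisfies, for every $x$,*
$$\|W_{x\cdot}\|_r\le1,\qquad\|W_{\cdot x}\|_2\le D,\qquad(W^2)_{xx}\ge1-\kappa .$$
*Put $w_{xy}=(W_{xy}W_{yx})_+$ and $d_x=1-\max_yw_{xy}$, and let $\pi(x)$ attain the maximum. The following hold, with constants depending only on $r$ and $D$.*

*(a) On $\{x:d_x\le1/8\}$, the map $\pi$ is an involution that preserves $d$.*

*(b) If $r<\sqrt2$, then $\max_xd_x\lesssim\kappa$.*

*(c) Let $r\ge\sqrt2$. For each sufficiently small $\tau_0>0$ there are $c,\kappa_0>0$, depending also on $\tau_0$, such that $\kappa\le\kappa_0$ and $\max_xd_x>\tau_0$ imply*
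$$\log N\ge c\log^2(1/\kappa)\ \text{ if }r=\sqrt2,\qquad\log N\ge c\log(1/\kappa)\ \text{ if }r>\sqrt2 .$$

*Proof.* Both $|W_{x\pi(x)}|$ and $|W_{\pi(x)x}|$ are at least $1-d_x$. Hence
$$\sum_{y\ne\pi(x)}|W_{xy}|^r\le2d_x. \tag{A.4}$$
If $d_x\le1/8$ and $y=\pi(x)$, then $d_y\le d_x$. By (A.4), the entries of row $y$ outside position $\pi(y)$ are at most $1/2$ in absolute value. Since $|W_{yx}|\ge7/8$, we get $\pi(y)=x$. This proves (a).

Put $\Phi(\tau)=\sum_xd_x1\{d_x>\tau\}$ and $\tau_*=4\kappa/(2-r)$. We claim that, for some constant $c_*\ge1$, all $\tau_*\le\tau\le1/8$ and all $0<\tau'\le\tau$,
$$\Phi(\tau)\le c_*\frac{\tau'^{\lambda}}{\tau}\Phi(\tau)+c_*\tau^{r\lambda}\{\Phi(\tau')-\Phi(\tau)\}. \tag{A.5}$$

Let $S=\{x:d_x>\tau\}$. We have $w_{xy}\le\frac12(|W_{xy}|^r+|W_{yx}|^r)\,w_{xy}^{1-r/2}$. By symmetry of $w$,
$$\sum_{x,y\in S}w_{xy}\le\sum_{x\in S}(1-d_x)^{1-r/2}\le|S|-(1-r/2)\Phi(\tau).$$
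On the other hand, $\sum_{x\in S}\sum_yw_{xy}\ge(1-\kappa)|S|$ and $|S|\le\Phi(\tau)/\tau$. Since $\tau\ge\tau_*$, it follows that
$$\frac{2-r}4\,\Phi(\tau)\le\sum_{x\in S,\,y\notin S}|W_{xy}||W_{yx}|. \tag{A.6}$$

If $x\in S$ and $y\notin S$, then $x\neq\pi(y)$ by (a), so $|W_{yx}|\le1/2$. Consequently $\sum_{y\notin S}|W_{xy}|^r\le2d_x$ for $x\in S$. Indeed, this follows from (A.4) if $\pi(x)\in S$, and otherwise $d_x\ge1/2$. Hölder's inequality bounds the right side of (A.6) by $\{2\Phi(\tau)\}^{1/r}\Psi^{1/r^*}$, where
$$\Psi=\sum_{x\in S,\,y\notin S}|W_{yx}|^{r^*}.$$
Thus $\Phi(\tau)\lesssim\Psi$.

We split $\Psi$ according to $d_y$. The terms with $d_y\le\tau'$ have $|W_{yx}|\le(2\tau')^{1/r}$. By the column bound they contribute at most $|S|D^2(2\tau')^{\lambda}$. Each $y$ with $\tau'<d_y\le\tau$ contributes at most $(2d_y)^{r^*/r}\le2d_y(2\tau)^{r\lambda}$, by (A.4). This proves (A.5).

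(b) We may assume that $\kappa$ is small. Taking $\tau=\tau'=\tau_*$ gives $\Phi(\tau_*)\le c_*\tau_*^{\lambda-1}\Phi(\tau_*)$. Since $\lambda>1$, $\Phi(\tau_*)=0$.

(c) Now $\lambda\le1$. Set $\tau_{k+1}=\{\tau_k/(2c_*)\}^{1/\lambda}\le\tau_k/2$, and let $k_*$ be the last index with $\tau_{k}\ge\tau_*$. For small $\tau_0$ and $k\le k_*$, (A.5) gives
$$\Phi(\tau_{k+1})\ge(2c_*)^{-1}\tau_k^{-r\lambda}\Phi(\tau_k)\ge\tau_k^{-r\lambda/2}\Phi(\tau_k).$$
Since $\Phi(\tau_0)\ge\tau_0$ and $\Phi\le N$, we obtain $N\ge\tau_0\prod_{k\le k_*}\tau_k^{-r\lambda/2}$.

If $\lambda=1$, then $k_*\gtrsim\log(1/\kappa)$ for small $\kappa$, and $\tau_k\le2^{-k}$ gives the first bound. If $\lambda<1$, then $\tau_{k_*}<2c_*\tau_*^\lambda$, and the last factor of the product gives the second. ∎

### A.3. Proofs of the results from Sections 4.1 and 4.2

By taking $c_1$ large, we may assume that $\delta$ is below a small constant. In particular, $\delta\sqrt{2s}\le2\eta\le1/2$.

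Let $\theta,\theta'\in\mathcal C_0$, and let $u,v$ be supported on a common set of size $k\le2s$. The definition of $\mathcal C_0$ and polarization give
$$v^\top\Sigma'v\le3v^\top\Sigma v,\qquad|u^\top(\Sigma-\Sigma')v|\le4\delta\sqrt k\,(u^\top\Sigma u)^{1/2}(v^\top\Sigma v)^{1/2}. \tag{A.7}$$
Thus $\|\Sigma-\Sigma'\|_\infty\lesssim\delta$. Since $\delta^{2/r-1}\le\eta$, Lemma 7 gives $|\Gamma_{ii}-\Gamma'_{ii}|\lesssim\eta$ whenever $i$ is pure in either model. Also, (3.1) and (A.1) give
$$\|C\omega^a-e_a\|_{r^*}\lesssim\eta. \tag{A.8}$$

**Lemma 9.** *For $c_0$ large, the true parameter lies in $\mathcal C_T$ with probability at least $1-1/p$.*

*Proof.* With probability at least $1-2e^{-x}$, the sample covariance of $m$ standard Gaussian vectors in $\mathbb R^k$ is within $c\{\sqrt{(k+x)/m}+(k+x)/m\}$ of $I_k$ in operator norm (Vershynin, 2018, Theorem 4.6.1). Apply this, after whitening, to every set of $k\le2s$ coordinates, with $x$ a large multiple of $k\log p$. A union bound handles $\mathcal C_0$.

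In round $\ell$, condition on the earlier subsamples and suppose that $\theta\in\mathcal C_{\ell-1}$. By (A.7) and (3.1), $\mathrm{Var}(u_a^\top X)\le24M^3$. Also $\mathrm{Var}(X_j)\le2M$. Bernstein's inequality for the products $(u_a^\top X)X_j$ and a union bound over at most $p^2$ pairs complete the proof. ∎

The next four lemmas are deterministic.

**Lemma 10.** *Let $\theta,\theta'\in\mathcal C_0$. For $x\in\mathbb R^K$ with $\|x\|_0\le s$ and $\|x\|_2\le2M$, put $\phi(x)=C'R^\top x$. Then*

*(a) $\|\phi(x)\|_2\lesssim1$;*

*(b) $|\langle\phi(x),A'_{j\cdot}\rangle-\langle Cx,A_{j\cdot}\rangle|\lesssim\eta$ for all $j$;*

*(c) $\|(\phi(x)-QCx)_S\|_2\lesssim\eta$ whenever $|S|\le s$.*

*Proof.* Let $u=Fx$. Then $x^\top RC'R^\top x\le u^\top\Sigma'u\le3u^\top\Sigma u\lesssim1$, which gives (a). For any $v$,
$$u^\top(\Sigma'-\Sigma)v=\langle\phi(x),A'^\top v\rangle-\langle Cx,A^\top v\rangle+u^\top(\Gamma'-\Gamma)v .$$
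The last term is $O(\eta\|v\|_2)$, because $u$ is supported on pure variables. Applying (A.7) with $v=e_j$ gives (b). For (c), take $v=F'y$ with $y$ an $s$-sparse unit vector, and note that $v^\top\Sigma v\le3v^\top\Sigma'v\le6M$. ∎

If $K=K'$, let $t(\theta,\theta')$ be the minimum of $\max_a\{1-(Q_{aa}\wedge R_{aa})\}$ over signed relabelings of the factors of $\theta'$. We call the pair *aligned* if the current labeling attains the minimum. Put $t=\infty$ if $K\ne K'$.

**Lemma 11.** *Let $\theta,\theta'\in\mathcal C_0$.*

*(a) If $r<\sqrt2$, then $t(\theta,\theta')\lesssim\eta^{1-r/2}$.*

*(b) If $r\ge\sqrt2$ and $\tau_0>0$, then $t(\theta,\theta')\le\tau_0$ under the sample size condition of Theorem 4, with $c_1=c_1(r,M,\tau_0)$.*

*Proof.* Put $\phi^a=\phi(\omega^a)$. Lemma 10(b) and (A.8) give $|\langle\phi^a,A'_{j\cdot}\rangle-A_{ja}|\le c\eta$ for all $j$. Taking $j=i'_b$ and $j=i_a$ yields
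$$\|\phi^a-Q_{\cdot a}\|_\infty\le c\eta,\qquad|\langle\phi^a,R_{a\cdot}\rangle-1|\le c\eta .$$

Obtain $\bar Q$ and $\bar R$ from $Q$ and $R$ by setting to zero all entries of absolute value at most $2c\eta$. Then $|\bar Q_{ba}|\le2|\phi^a_b|$, so $\|\bar Q_{\cdot a}\|_2\lesssim1$. By (A.1), $\|\bar Q_{\cdot a}-\phi^a\|_{r^*}\lesssim\eta^{2/r-1}$. Also $\|R_{a\cdot}-\bar R_{a\cdot}\|_2\lesssim\eta^{1-r/2}$. Therefore
$$(\bar R\bar Q)_{aa}\ge1-\kappa,\qquad\kappa=c'\eta^{1-r/2}.$$

The same holds with the two models exchanged. So $W=\begin{pmatrix}0&\bar R\\\bar Q&0\end{pmatrix}$ satisfies the hypotheses of Lemma 8, with $N=K+K'\le p$. If $r=1$, apply that lemma with any exponent in $(1,\sqrt2)$.

In case (a), Lemma 8(b) gives $\max_xd_x\lesssim\kappa$. In case (b), we may assume that $\tau_0$ is small. Since $\log(1/\kappa)\gtrsim\log(n/\log p)$, Lemma 8(c) gives $\max_xd_x\le\tau_0$ for large $c_1$.

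In both cases Lemma 8(a) gives a perfect matching of $[K]$ with $[K']$. Along it, $R_{ab}Q_{ba}\ge1-\max_xd_x$. Hence $t(\theta,\theta')\le\max_xd_x$. ∎

Write $\gamma(t)=\eta+t^{(2-r)/r^2}$.

**Lemma 12.** *Let $\theta,\theta'\in\mathcal C_0$ be aligned, and let $t=t(\theta,\theta')$. For $x$ as in Lemma 10,*
$$\|\phi(x)-Cx\|_{r^*}\lesssim\gamma(t).$$
*Moreover, $\max_j\|A_{j\cdot}-A'_{j\cdot}\|_2\lesssim\gamma(t)$.*

*Proof.* Let $z=\phi(x)-Cx$, so that $\|z\|_2\lesssim1$. Let $S$ index its $s$ largest coordinates in absolute value. Then $\|z_{S^c}\|_\infty\lesssim s^{-1/2}$, and (A.1) gives $\|z_{S^c}\|_{r^*}\lesssim\eta$.

By Lemma 10(c), $z_S$ is within $O(\eta)$ of $y=((Q-I)Cx)_S$ in $\ell_2$. Thus $\|y\|_2\lesssim1$, while $\|y\|_\infty\lesssim t^{1/r}$ by (A.2). Applying (A.1) to $y$ proves the first claim.

Let $h=A_{j\cdot}-A'_{j\cdot}$. The first claim and Lemma 10(b) give $|\langle Cx,h\rangle|\lesssim\gamma(t)\|x\|_2$ for every $s$-sparse $x$. With $h_S$ as in (A.3),
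$$M^{-1}\|h\|_2^2\le\langle Ch_S,h\rangle+\langle C(h-h_S),h\rangle\lesssim\gamma(t)\|h\|_2 . \qquad∎$$

**Lemma 13.** *Let $t_\ell=\sup\{t(\theta,\theta'):\theta,\theta'\in\mathcal C_\ell\}$. If $1<r<\sqrt2$, then $t_\ell\lesssim\delta+t_{\ell-1}^{\lambda}$. If $r=1$, then $t_1\lesssim\delta$.*

*Proof.* Align $\theta,\theta'\in\mathcal C_\ell$ with the parameter $\tilde\theta$ chosen in round $\ell$. Fix $a$ and write $\gamma=\gamma(t_{\ell-1})$. Put $\psi=CA^\top u_a$ and $\psi'=C'A'^\top u_a$. Lemma 12 for the pairs $(\tilde\theta,\theta)$ and $(\tilde\theta,\theta')$, together with (A.8), gives
$$\|\psi-e_a\|_{r^*}+\|\psi'-e_a\|_{r^*}\lesssim\gamma .$$

Let $Q,R$ refer to the pair $(\theta,\theta')$. Put $d=(1-Q_{aa})+(1-R_{aa})$ and $v=(F-F')e_a$. Then
$$u_a^\top(\Sigma-\Sigma')v=\langle\psi,e_a-Q_{a\cdot}\rangle+\langle\psi',e_a-R_{a\cdot}\rangle+u_a^\top(\Gamma-\Gamma')v .$$
The left side is at most $4\delta$, by the definition of $\mathcal C_\ell$. By (A.2), the first two terms on the right sum to $d+O(\gamma d^{1/r})$. By Lemma 7 and (A.2), the last term is $O(\delta+\eta d^{1/r})$. Hence
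$$d\lesssim\delta+\gamma d^{1/r}.$$

For $r=1$ this gives $d\lesssim\delta$, since $\gamma$ is small by Lemma 11. For $r>1$ it gives
$$d\lesssim\delta+\gamma^{r^*}\lesssim\delta+\eta^{r^*}+t_{\ell-1}^\lambda .$$
Finally, $\eta^{r^*}=\delta^{r(2-r)/(2r-2)}\le\delta$ because $r^2\le2$. ∎

**Proof of Theorem 2.** Work on the event of Lemma 9. Lemma 11 gives $\hat K=K$ and $t_0\lesssim\delta^{(1-r/2)^2}$. Lemma 13 and the choice of $T$ give $t_T\lesssim\delta$. By Lemma 12,
$$L_2(\hat A,A)\lesssim\eta+\delta^{(2-r)/r^2}\lesssim\eta,$$
again because $r^2\le2$. For $r<q<2$, apply $\|h\|_q\le\|h\|_r^{1-\vartheta}\|h\|_2^{\vartheta}$, with $\vartheta=(1-r/q)/(1-r/2)$, to each row error $h$, and use $\|h\|_r\le2$. ∎

**Proof of Theorem 3.** Let $\epsilon=1\wedge\sqrt{\log p/n}$, $k=\lfloor\epsilon^{-r}\rfloor\le p^{r/2}$ and $K=\lfloor(p-1)/2\rfloor$. Take $C=I$ and $\Gamma=I$. Let $A$ consist of two copies of $I_K$, one row $c\epsilon w$ with $w\in\{0,1\}^K$ of weight $k$, and possibly a zero row. For $c\le1$, these parameters lie in $\mathcal P_r$.

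For $k\le4K/5$, there is a family of such $w$ with pairwise Hamming distances $\gtrsim k$ and log-cardinality $\gtrsim k\log(K/k)\gtrsim k\log p$ (Rigollet and Tsybakov, 2011, Lemma A.3). Any signed permutation other than the identity costs at least one on a pure row. The corresponding matrices are therefore separated by $\gtrsim c\epsilon^{1-r/q}$ in $L_q$.

The Kullback–Leibler divergences between the laws of $n$ copies of $(X,Z)$ are at most $nc^2\epsilon^2k\le c^2k\log p$. For small $c$, Fano's inequality gives the claim. ∎

**Proof of Theorem 4.** Lemmas 9, 11(b) and 12 give $L_2(\hat A,A)\lesssim\gamma(\tau_0)$. Choose $\tau_0$ small and then $c_1$ large. ∎

### A.4. Proofs of the results from Section 4.3

Let $\sqrt2\le r<2$, so that $\lambda\le1$ and $r^*<4$. Consider a forest $\mathcal T$ with levels $0,\dots,J$ and $m_0=N_0^8$ roots. Each vertex at level $k<J$ has $N_k$ children, so level $k$ has $m_k=m_0N_0\cdots N_{k-1}$ vertices. Vertices at level $J$ are *leaves*, and the others are *internal*.

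We choose the degrees and a number $g>0$ as follows.

- If $r=\sqrt2$, let $g^2=2\cdot48^{r^*}$ and $N_{k+1}=2N_k$.
- If $r>\sqrt2$, let $g$ be arbitrary and $N_{k+1}=\lfloor N_k^{1+\epsilon}\rfloor$, where $0<\epsilon\le1/8$ and $(1+\epsilon)\lambda<1$.

The integer $N_0$ is large, depending only on $r$ and $g$. Then $N_{k+1}\le N_k^{9/8}$, and $m_k\ge N_k^8$ by induction. Constants in this section may also depend on $g$, but never on $J$.

Define
$$\rho_k=gN_k^{-1/2},\qquad\beta_k=(\rho_k/48)^{1/(r-1)},\qquad\tau_k=N_k\rho_k\beta_k=g^248^{-1/(r-1)}\rho_k^{r\lambda}.$$
With the convention $\rho_{-1}=0$,
$$N_k\beta_k^r=\tau_k/48,\qquad\rho_{k-1}^r\le\tau_k/48. \tag{A.9}$$
The identity is immediate. For $r=\sqrt2$, the inequality reads $2^{r/2}\rho_k^r\le2\rho_k^r$. For $r>\sqrt2$, it holds because
$$\rho_{k-1}^r/\rho_k^{r\lambda}\le g^{r-r\lambda}N_{k-1}^{-r\{1-(1+\epsilon)\lambda\}/2}$$
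and $N_0$ is large.

Let $B$ be indexed by $\mathcal T$. If $b$ is a child of a vertex $a$ at level $k$, set $B_{ab}=\beta_k$ and $B_{ba}=-\rho_k$. All other entries are zero. For part (b) of the theorem we use
$$V=e^B .$$

For part (a) we add an index $*$, and extend $B$ by zeros. Let $f_k$ be $m_k^{-1/2}$ times the indicator of level $k$. Let $\Pi$ project onto the orthogonal complement of $f_0,\dots,f_J,e_*$. With $\zeta=m_0^{1/2-1/r}$, we use
$$V=e^B\Pi+\sum_{k=0}^{J-1}f_kf_{k+1}^\top+f_Je_*^\top+\zeta e_*f_0^\top. \tag{A.10}$$
This shifts the level averages by one level, which makes room for an extra factor.

**Lemma 14.** *For either choice of $V$:*

*(a) The internal rows of $V$ and $V^{-1}$ have $\ell_r$ norm at most one, as does row $*$ of (A.10).*

*(b) For every leaf $b$, row $b$ and column $b$ of $V-I$ have $\ell_2$ norm $\lesssim N_{J-1}^{-1/2}$.*

*(c) The eigenvalues of $VV^\top$ lie in $[e^{-4g},e^{4g}]$, except for one eigenvalue $\zeta^2$ in case (A.10). Also $\Delta(VV^\top)\ge0.6\wedge\zeta^2$.*

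*Moreover, each root row of $e^{-B}$ has all entries at most $1-\tau_0/12$ in absolute value, and two entries at least $\beta_0/2$ in absolute value.*

*Proof.* **Step 1: the matrix $e^B$.** Split $B$ into its parent-to-child and child-to-parent entries. This gives $\|B\|_{\rm op}\le2g$ and, for all $x$,
$$\|x^\top B\|_r\le\Big(\max_k\beta_kN_k^{1/r}+\max_k\rho_kN_k^{1/r^*}\Big)\|x\|_r\le\tfrac12\|x\|_r .$$

Let $a$ be internal at level $k$. By (A.9), $\|B_{a\cdot}\|_r^r\le\tau_k/24$. The exponential series gives $\|(e^{\pm B}-I)_{a\cdot}\|_r\le2\|B_{a\cdot}\|_r$. Hence
$$\sum_{b\ne a}|(e^{\pm B})_{ab}|^r\le\tau_k/6 .$$

Since $\mathcal T$ is a forest, a diagonal similarity turns $B$ into the skew-symmetric matrix $\tilde B$ with entries $\pm\sqrt{\beta_k\rho_k}$ on the edges. Let $H=(\tilde B^\top\tilde B)^{1/2}$. Then $\|H\|_{\rm op}\le2\max_k\sqrt{\tau_k}\le1$ and $(H^2)_{aa}\ge\tau_k$. Odd powers of $\tilde B$ have zero diagonal, and $1/2\le\cos x\le1-x^2/3$ on $[0,1]$. Therefore
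$$(e^{\pm B})_{aa}=(\cos H)_{aa}\in[1/2,\ 1-\tau_k/3].$$
Combining the last two displays,
$$\|(e^{\pm B})_{a\cdot}\|_r\le(1-\tau_k/6)^{1/r}\le1-\tau_k/12. \tag{A.11}$$

For a root $a$, the series also gives $\|(e^{-B}-I+B)_{a\cdot}\|_r\le\|B_{a\cdot}\|_r/2$. So $|(e^{-B})_{ab}|\ge\beta_0/2$ for some child $b$. This proves (a) and the final assertion.

For a leaf $b$, row $b$ and column $b$ of $B$ have $\ell_2$ norm at most $\rho_{J-1}$. Those of $e^B-I$ thus have norm at most $e^{2g}\rho_{J-1}$, which is (b). The eigenvalue bounds follow from $\|e^{\pm B}\|_{\rm op}\le e^{2g}$.

**Step 2: the matrix (A.10).** The span of the $f_k$ is invariant under $B$ and $B^\top$, so $\Pi$ commutes with $B$. Hence
$$V^{-1}=e^{-B}\Pi+\sum_{k=0}^{J-1}f_{k+1}f_k^\top+e_*f_J^\top+\zeta^{-1}f_0e_*^\top,$$
$$VV^\top=e^B\Pi e^{B^\top}+\sum_{k=0}^Jf_kf_k^\top+\zeta^2e_*e_*^\top .$$
The second identity gives the eigenvalue bounds.

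For internal $a$ at level $k$,
$$e_a^\top(V^{\pm1}-e^{\pm B})=m_k^{-1/2}(v^\top-f_k^\top e^{\pm B}).$$
Here $v=f_{k+1}$ for $V$. For $V^{-1}$, $v=f_{k-1}$ if $k\ge1$, and $v=\zeta^{-1}e_*$ if $k=0$. Since $\|f_k\|_r=m_k^{1/r-1/2}$, this row has $\ell_r$ norm at most
$$3m_k^{-1/r^*}N_k^{1/2}\le3N_k^{-3/2}\le\tau_k/12 .$$
The last step holds because $\tau_k$ is a fixed multiple of $N_k^{-r\lambda/2}\ge N_k^{-1}$. Together with (A.11) and $\|\zeta f_0\|_r=1$, this proves (a).

The leaf rows and columns of $V-e^B$ have $\ell_2$ norm at most $(1+e^{2g})m_J^{-1/2}$. This proves (b).

Finally, for either choice of $V$ and large $N_0$, the bounds above give $\|V_{a\cdot}-e_a\|_2\le0.1$ for all $a\in\mathcal T$. So the $\mathcal T\times\mathcal T$ block of $VV^\top$ has diagonal entries at least $0.81$, and off-diagonal entries at most $0.21$ in absolute value. Row $*$, if present, is $\zeta^2e_*$. This gives the bound on $\Delta$. ∎

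The leaf rows of $V$ need not satisfy (i$_r$). We therefore observe only one of the two systems of leaves, and hide it among unrelated factors.

**Lemma 15.** *Let $(U,Y)$ be a centered Gaussian vector with $Y\in\mathbb R^h$. Write its covariance as $\operatorname{diag}(\mathrm{Cov}(U),I_h)+\Lambda$. Suppose that $\sigma\ge1$, that $\|\Lambda\|_{\rm op}\le\sigma^2/4$, and that the rows of $\Lambda$ indexed by $Y$ have $\ell_2$ norm at most $n^{-1/2}$.*

*Form $h$ blocks of $m=10^5h$ slots. Given $\pi\in[m]^h$, put $Y_b$ in slot $\pi_b$ of block $b$, and independent $N(0,1)$ fillers in the other slots. Let $X$ consist of two copies of each coordinate of $U$ and of each slot, all with independent $N(0,\sigma^2)$ noise added.*

*Let $P_\pi$ be the law of $n$ independent copies of $X$, and let $P_0$ be the law when all slots hold fillers. Then the uniform mixture $\bar P$ of the $P_\pi$ satisfies $\mathrm{TV}(\bar P,P_0)\le0.1$.*

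*Proof.* Let $\ell_\pi=dP_\pi/dP_0$. Given $\pi$ and $\pi'$, let $O=\{b:\pi_b=\pi'_b\}$. Under $P_0$, the slots are independent of each other and of $U$. Integrating out the slots used by only one of $\pi,\pi'$ gives $\mathbb E_0\ell_\pi\ell_{\pi'}=\mathbb E_0\ell_O^2$. Here $\ell_O$ is the likelihood ratio for the noisy copies of $(U,Y_O)$.

For one observation of these copies, the null covariance $\Sigma_0$ satisfies $\Sigma_0\succeq\sigma^2I$. Write the alternative covariance as $\Sigma_0^{1/2}(I+H)\Sigma_0^{1/2}$. The relevant submatrix of $\Lambda$ has squared Frobenius norm at most $2|O|/n$. Duplicating the coordinates doubles its operator and Frobenius norms. So $\|H\|_{\rm op}\le1/2$ and $\|H\|_F^2\le8|O|/n$. A Gaussian integral gives
$$\mathbb E_0\ell_O^2=\det(I-H^2)^{-n/2}\le\exp(n\|H\|_F^2)\le e^{8|O|}.$$

For independent uniform $\pi,\pi'$, the size $|O|$ is binomial with parameters $h$ and $1/m$. Hence $\chi^2(\bar P,P_0)\le\exp(e^8h/m)-1\le0.04$. The claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

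**Proof of Theorem 5.** Let $\xi\sim N(0,I)$ and $\xi'=V\xi$. Let $U$ collect $\xi_a$ and $\xi'_a$ for all internal $a$, together with $\xi'_*$ in case (A.10). We apply the construction of Lemma 15, with $h=m_J$, in two ways.

- *Hypothesis 0:* $Y$ consists of the leaf coordinates of $\xi$. The factors are the fillers and $\xi_a$, $a\in\mathcal T$. The coordinate $\xi_*$ is not needed, because column $*$ of (A.10) is supported on the leaves.
- *Hypothesis 1:* $Y$ consists of the leaf coordinates of $\xi'$. The factors are the fillers and all coordinates of $\xi'$.

Under either hypothesis, each factor is observed twice, so (ii) holds. The remaining loading rows are those covered by Lemma 14(a), so (i$_r$) holds. The factor covariance is $I$ under Hypothesis 0 and $\operatorname{diag}(VV^\top,I)$ under Hypothesis 1.

The nonzero blocks of $\Lambda$ are submatrices of $V-I$, $(V-I)^\top$ and
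$$VV^\top-I=(V-I)V^\top+(V-I)^\top .$$
By Lemma 14, $\|\Lambda\|_{\rm op}\lesssim1$, and the rows indexed by $Y$ have norm $\lesssim N_{J-1}^{-1/2}$. Take $\sigma$ to be a large constant. Take the least $J\ge1$ for which $N_{J-1}$ exceeds a large multiple of $n$. Then Lemma 15 applies.

By Lemma 14(c), all these models lie in $\mathcal P_r$ and satisfy $\Delta(C)\ge1/M$ once $M\ge M_0(r)$; here we fix $g=1$ if $r>\sqrt2$. For part (b) with $r>\sqrt2$ and arbitrary $M>1$, take $g$ small instead. Then $\|e^B-I\|_{\rm op}\le e^{2g}-1$ is small, $\sigma=1$ is admissible, and the same conclusions hold.

The vector $U$ is the same under both hypotheses, and hence so is $P_0$. The two mixtures are therefore within $0.2$ in total variation. Every test between them errs with probability at least $0.4$ under some parameter.

In case (A.10), the number of factors differs by one between the hypotheses, which proves (a). For $V=e^B$ the number of factors is the same. A noisy copy of $\xi_a$, for a root $a$, is pure under Hypothesis 0 and has loading row $(e^{-B})_{a\cdot}$ under Hypothesis 1. By Lemma 14, the two families of loading matrices are at least $\tau_0/12$ apart in $L_\infty$. This proves (b) with $c_2=\tau_0/24$, as well as the statement about clusters.

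It remains to count the variables. The construction uses $O(m_J^2)$ of them, and any larger $p$ is reached by adding pure noise variables.

- If $r>\sqrt2$, then $\log N_k$ grows geometrically, so $\log m_J\lesssim\log N_{J-1}\lesssim\log n$.
- If $r=\sqrt2$, then $J\lesssim\log n$, so $\log m_J\lesssim\log^2n$.

The conditions on $p$ in the theorem therefore suffice. ∎
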